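# Sampling for Contaminated Mixture Models: A Sharp Computational Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power posteriors are used because they tolerate a wrong model. We ask how wrong the model can be before they become hard to sample. Consider the symmetric two-component Gaussian mixture in $\mathbb R^d$ with means $\pm\theta_0$, a power $\beta\gtrsim d$, and a large sample of which a fraction $\gamma$ comes from an arbitrary sub-Gaussian law. We show that the Reflected Metropolis–Hastings Random Walk has polynomial relaxation time up to a contamination level of order

$$\gamma_*=\min\Big\{1,\ \|\theta_0\|^2+\sqrt{d/\beta}+(\beta^{-1}\log\beta)^{1/3}\Big\},$$

and not beyond. The previous guarantee required $\gamma\lesssim 1/(\beta d)$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm improves on $\gamma_*$ by a power of $\beta$. For the ordinary posterior in fixed dimension with $\theta_0=0$, sampling noise raises the threshold to $n^{-1/4}$.

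## 1 Introduction

A power posterior raises the likelihood of $n$ observations to a power $\beta/n$. Its purpose is to limit the effect of small departures from the model [21]. Such departures can also create new modes, so the distribution may be hardest to sample in the situations for which it was designed.

Mou, Ho, Wainwright, Bartlett and Jordan [24] introduced the Reflected Metropolis–Hastings Random Walk (RMRW) for the power posterior of a symmetric two-component Gaussian mixture. Their Proposition 3 gives polynomial mixing when a fraction

$$\gamma\lesssim \frac{1}{\beta\,(d+\|\theta_0\|^2)\log n}\tag{1}$$

of the data comes from an arbitrary sub-Gaussian law. At this level, contamination changes the density by a bounded factor on the region that carries its mass. The result therefore says nothing about contamination strong enough to move the posterior.

Later positive results for mixture posteriors concern correctly specified models. They include conditional mixing for the same power posterior [8], and a polynomial-time sampler for mixtures with many components [16]. On the negative side, misspecification is known to slow particular chains in other models [1, 22, 28]. Sampling a mixture posterior with unknown variance is also NP-hard for worst-case data [27]. To our knowledge, (1) remains the best guarantee under contamination, and no lower bound on the amount of contamination that the RMRW can tolerate has been matched by an upper bound.

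### 1.1 Contributions

We determine the contamination level at which sampling becomes hard, which we call the *computational breakdown point*.

- **Upper bound.** For large samples, the relaxation time of the RMRW is at most a polynomial times $\exp(C\beta\gamma^3)$. The exponential factor is absent when $\gamma\lesssim\|\theta_0\|^2+\sqrt{d/\beta}$ (Theorem 1). In contrast with (1), the tolerance increases with both the dimension and the separation.
- **Matching lower bound.** Once $\gamma\gtrsim\|\theta_0\|^2+\sqrt{d/\beta}$, a contaminating law supported on four points forces relaxation time $\exp(c\beta\gamma^3)$ (Theorem 2).
- **Optimality among all algorithms.** Sampling is NP-hard when $\gamma$ exceeds $\gamma_*$ by any power of $\beta$, in dimension polynomial in $\beta$ (Theorem 3).
- **The ordinary posterior.** When $\beta=n$, $\theta_0=0$ and $d$ is fixed, the breakdown point is $n^{-1/4}$ (Theorem 4).

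The quartic flatness of this likelihood at weak separation is familiar from work on EM [9, 29]. Mixing modulo a symmetry is developed in [6, 11], and sampling from quadratic potentials on the sphere is treated in [10]. Our upper bound needs isoperimetry modulo sign that survives a non-quadratic perturbation of order $d$, including at the point where the posterior splits into two modes. Proposition 1 supplies this. We do not use the isoperimetric bound of [24].

### 1.2 Organization and notation

Section 2 describes the model, and Section 3 states the theorems. Sections 4 and 5 collect the isoperimetric and conductance bounds. Section 6 contains the main proofs, and Section 7 lists what remains open. Auxiliary lemmas are proved in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a multilinear form. The closed centered ball of radius $R$ is $B(R)$, and $\|h\|_{C^4}=\max_{0\le j\le4}\sup_{B(1)}\|\nabla^jh\|$. We choose coordinates in which $\theta_0=a_0e_1$ with $a_0=\|\theta_0\|$, and write $\theta=(a,z)\in\mathbb R\times\mathbb R^{d-1}$. Positive constants $c,C$ depend only on the sub-Gaussian parameter $K$ and may change from line to line.

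## 2 Problem set-up

Let $d\ge3$ and fix $K\ge3$. The observations $X_1,\dots,X_n$ are independent with law

$$Q=(1-\gamma)P_0+\gamma F,\qquad P_0=\tfrac12\mathcal N(\theta_0,I)+\tfrac12\mathcal N(-\theta_0,I),\qquad \gamma\le\tfrac12 .$$

The law $F$ is $K$-sub-Gaussian: $(\mathbb E_F|\langle v,X\rangle|^p)^{1/p}\le K\sqrt p$ for all unit vectors $v$ and all $p\ge1$. It need not be centered.

Put $\ell(t)=\log\cosh t$. Under the flat prior used in [24], the power posterior is

$$\pi(\theta)\propto e^{-\beta V_n(\theta)},\qquad V_n(\theta)=\frac12\|\theta\|^2-\frac1n\sum_{i=1}^n\ell(\langle\theta,X_i\rangle).$$

The ordinary posterior is the case $\beta=n$. We write $V_Q$ and $V_0$ for the same function with the sample average replaced by the expectation under $Q$ and $P_0$.

For every data set, $V_n$ is even and $\nabla^2V_n\preceq I$. Since $\ell(t)/t^2$ and $\tanh(t)/t$ decrease in $|t|$,

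$$\frac{V_n(\theta)}{\|\theta\|^2}\quad\text{and}\quad\frac{\langle\theta,\nabla V_n(\theta)\rangle}{\|\theta\|^2}\quad\text{are nondecreasing along rays.}\tag{2}$$

For a failure probability $\delta\in(0,1/3]$, we measure sampling error by

$$r_n=(1+a_0)^4\Big(\sqrt{dL/n}+(dL)^2/n\Big),\qquad L=\log(n/\delta).$$

## 3 The computational breakdown point

### 3.1 Reflected Metropolis–Hastings Random Walk

From a state $\theta$, the RMRW draws $\xi\sim\mathcal N(0,I)$ and proposes $Z=\pm(\theta+\sqrt\eta\,\xi)$ with a fair random sign. It accepts with probability $\min\{1,\pi(Z)/\pi(\theta)\}$. We take $\eta=1/(\beta d)$ unless stated otherwise. The relaxation time $T_{\rm rel}$ is the inverse of the spectral gap in $L^2(\pi)$.

### 3.2 Upper and lower bounds

**Theorem 1 (Upper bound).** *Suppose that $\beta\ge Cd$ and $\bar\gamma:=\gamma+r_n\le c$. For every $\theta_0$ and $F$, the following statements hold with probability at least $1-\delta$.*

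*(a) $T_{\rm rel}\le C(1+\|\theta_0\|)^4\beta^3d^2\exp(C\beta\bar\gamma^3)$.*

*(b) If $\bar\gamma\le c\big(\|\theta_0\|^2+\sqrt{d/\beta}\big)$, then $T_{\rm rel}\le C(1+\|\theta_0\|)^4\beta^3d^2$.*

*(c) After $t$ steps from $\mathcal N(0,I/\beta)$, the total variation distance to $\pi$ is at most $\exp\big(C\beta(1+\|\theta_0\|)^2-t/T_{\rm rel}\big)$.*

**Theorem 2 (Lower bound).** *Let $F$ be uniform on $\{\pm2e_2,\pm2e_3\}$. Suppose that $C\big(\|\theta_0\|^2+\sqrt{d/\beta}\big)\le\gamma\le c$ and $r_n\le c\gamma^2$. With probability at least $1-\delta$, for every step size $\eta>0$,*

$$T_{\rm rel}\ge c\exp\big(c\min\{\beta\gamma^3,\ d+\gamma/\eta\}\big).$$

*In particular, $T_{\rm rel}\ge c\exp(c\beta\gamma^3)$ for $\eta=1/(\beta d)$.*

To compare the two bounds, suppose that $\|\theta_0\|$ is bounded, $\beta\ge Cd$ and $n\ge d\beta^2$. The last condition is part of the sample size assumption in [24]. With $\delta=1/n$ we have $r_n\lesssim\beta^{-1}\log^2\beta$, which is negligible in both theorems. Hence $T_{\rm rel}$ is polynomial in $\beta$ for every $F$ when $\gamma\le c\gamma_*$. It is superpolynomial for the four-point law when $\gamma\le c$ and $\gamma/\gamma_*\to\infty$.

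The next result shows that a different algorithm or starting point cannot change the exponent. Fix rational numbers $\mathsf d\in(0,1)$ and $\mathsf s,\mathsf g>0$. For large integers $\beta$, set

$$d=\lceil\beta^{\mathsf d}\rceil,\qquad\|\theta_0\|^2=\beta^{-\mathsf s},\qquad\gamma=\beta^{-\mathsf g},\qquad n=\beta^3 .$$

An *efficient sampler* is a randomized algorithm that reads the data to polynomially many bits and runs in time polynomial in $\beta$. For every $3$-sub-Gaussian $F$, with probability at least $3/4$ over the data, its output must be within total variation distance $1/4$ of $\pi$. The distance is measured after rounding to the grid $\beta^{-2}\mathbb Z^d$.

**Theorem 3 (Optimality among all algorithms).** *Let $\mathsf g_*=\min\{\mathsf s,(1-\mathsf d)/2,1/3\}$. If $\mathsf g>\mathsf g_*$, then for every $F$ the RMRW mixes in polynomially many steps, with probability tending to one. If $\mathsf g<\mathsf g_*$, then no efficient sampler exists unless $\mathsf{NP}=\mathsf{RP}$.*

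For the ordinary posterior, the condition $r_n\le c\gamma^2$ in Theorem 2 is restrictive. This reflects a real change in the threshold.

**Theorem 4 (Ordinary posterior).** *Fix $d$, let $\theta_0=0$ and $\beta=n$, and let $\gamma=\gamma_n\to0$.*

*(a) If $n^{1/4}\gamma_n\to0$, then $T_{\rm rel}\le n^{Cd}$ with probability tending to one, uniformly in $F$.*

*(b) If $n^{1/4}\gamma_n\to\infty$ and $F$ is the law in Theorem 2, then $T_{\rm rel}\ge\exp(cn\gamma_n^3)$ with probability tending to one.*

### 3.3 Geometric intuition

At weak separation, $V_0(\theta)\approx\frac14\|\theta\|^4-\frac12\langle\theta,\theta_0\rangle^2$. Contamination adds a quadratic form and a quartic form, each of size $\gamma$.

The quadratic form takes control of the posterior once $\gamma$ exceeds both the signal $\|\theta_0\|^2$ and the squared radius $\sqrt{d/\beta}$ of the posterior without signal. It then moves the mass to $\|\theta\|^2\asymp\gamma$. However, a quadratic form creates no bottleneck other than the one between $\theta$ and $-\theta$, which the reflection removes.

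A bottleneck for the RMRW must therefore come from the quartic form. Its height is of order $\beta\gamma\|\theta\|^4\asymp\beta\gamma^3$. For it to appear, the top two eigenvalues of the quadratic form must agree to within order $\gamma^2$. In fixed dimension, sampling noise separates them by order $n^{-1/2}$, which explains Theorem 4.

## 4 Geometric results and isoperimetry

### 4.1 General structural results

For a finite measure $\mu$, let $\mathsf P(\mu)$ be the least constant such that

$$\inf_{m\in\mathbb R}\int|f-m|\,d\mu\le\mathsf P(\mu)\int\|\nabla f\|\,d\mu$$

for all bounded Lipschitz $f$. This is the inverse of the Cheeger constant. For symmetric $\mu$, let $\mathsf P_{\rm ev}(\mu)$ be the least constant for even $f$. We use four standard facts.

- **(F1)** Multiplying a density by a function with values in $[m,\Lambda m]$ increases these constants by a factor of at most $\Lambda$.
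- **(F2)** If $\mu$ is log-concave on a bounded convex set, then $\mathsf P(\mu)$ is at most the diameter of that set [19]. This also holds for locally Lipschitz $f$.
- **(F3)** If $\mu=e^{-U}$ on a sphere and $\mathrm{Ric}+\nabla^2U\succeq\kappa>0$, then $\mathsf P(\mu)\le C/\sqrt\kappa$ [5].
- **(F4)** Let $\mu=e^{-U}dx$ on a convex domain. Let $v$ be a bounded Lipschitz vector field whose outward normal component on the boundary is nonnegative. For bounded Lipschitz $g\ge0$, the divergence theorem gives
$$\int g\,\big(\langle v,\nabla U\rangle-\operatorname{div}v\big)\,d\mu\le\int\|v\|\,\|\nabla g\|\,d\mu .$$

We apply (F4) only to Lipschitz densities with bounded support or Gaussian tails. It is a form of the Lyapunov method [4], and its first use is to discard tails.

**Lemma 1.** *Let $\Omega$ be $\mathbb R^d$ or a centered ball, let $\Pi$ be an orthogonal projection, and put $\Omega'=\Omega\cap\{\|\Pi\theta\|\le R\}$. Suppose that*

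$$\beta\langle\Pi\theta,\nabla V_n(\theta)\rangle\ge8d\,\|\Pi\theta\|^2/R^2\qquad\text{for all }\theta\in\Omega\text{ with }\|\Pi\theta\|\ge R/2 .$$

*Then $\mathsf P_{\rm ev}(\pi|_\Omega)\le2\,\mathsf P_{\rm ev}(\pi|_{\Omega'})+R$.*

The next lemma treats densities that become log-concave when the first coordinate is replaced by the squared norm. The substitution is in the spirit of the hidden convexity of the trust-region problem [7].

**Lemma 2.** *Let $\mathcal K=\mathbb R^k$, or let $\mathcal K=(0,\infty)$ and $k=1$. Let $W$ be twice differentiable and convex on $\{(s,z):z\in\mathcal K,\ \|z\|^2<s<1\}$, with $|\partial_sW|+|\langle z,\nabla_zW\rangle|\le M$. Suppose that $\mu$ has the Lipschitz density $\exp(-W(a^2+\|z\|^2,z))$ on $\{a>0,\ z\in\mathcal K,\ a^2+\|z\|^2<1\}$. Then $\mathsf P(\mu)\le C(M+k)$.*

We also need to integrate out many variables without losing control of derivatives.

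**Lemma 3.** *Let $\phi(p,y)$ be smooth and bounded for $p$ in an open disc and $y\in\mathbb R^k$. Suppose that its derivatives of orders one to four have norm at most $\kappa\le1/2$. For $N>0$ and $Y\sim\mathcal N(0,I_k/N)$, put*

$$H(p)=-N^{-1}\log\mathbb E\,e^{-N\phi(p,Y)}.$$

*Then the derivatives of $H$ of orders one to four have norm at most $C\kappa$, uniformly in $k$ and $N$.*

Lemmas 2 and 3 give our main isoperimetric bound. For a symmetric matrix $A$, write

$$\Phi_A(x)=\tfrac14\|x\|^4-\tfrac12x^\top Ax .$$

**Proposition 1.** *Let $N\ge d$ and $\|A\|\le1$, let $h$ be smooth and even, and let $\mu\propto e^{-N\Phi_A-h}$ on $B(1)\subset\mathbb R^d$.*

*(a) $\mathsf P_{\rm ev}(\mu)\le CNe^{2\|h\|_\infty}$.*

*(b) There is a universal $c_0>0$ such that, if $A=\lambda e_1e_1^\top$ with $\lambda\in[0,1]$ and $\|h\|_{C^4}\le c_0d$, then $\mathsf P_{\rm ev}(\mu)\le CN\sqrt d$.*

Lemma 2 and Proposition 1 are proved in Section 6.1, and Lemmas 1 and 3 in the appendix.

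### 4.2 Isoperimetric inequalities for the contaminated power posterior

Put $\bar\beta=(1-\gamma)\beta$ and $\alpha=d/\bar\beta$. Define the even function $D$ by

$$\beta V_n=\bar\beta\,(V_0+D).$$

**Lemma 4.** *Suppose that $r_n\le1$. With probability at least $1-\delta$, we have $\|\nabla^j(V_n-V_Q)\|\le Cr_n$ on $B(4+4a_0)$ for $j=1,2,4$. On the same event and the same ball, with $\epsilon:=C(\gamma+r_n)$,*

$$\|\nabla^2D\|\le\epsilon,\qquad\|\nabla^4D\|\le\epsilon,\qquad\|\nabla_zD\|\le\epsilon(1+\|z\|).\tag{3}$$

The remaining statements of this section are deterministic and assume (3). The first reduces the weakly separated case to Proposition 1.

**Lemma 5.** *Put $R^2=16(a_0^2+\epsilon+\sqrt\alpha)$ and $N=\bar\beta R^4$, and suppose that $R\le c$. Then $256d\le N\le\beta$, and on $B(1)$,*

$$\beta V_n(Rx)=N\big(\Phi_A(x)+e(x)\big),\qquad A=\frac{\theta_0\theta_0^\top-\nabla^2D(0)}{R^2}.$$

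*Here $\|A\|\le1/16$, and $e$ is even, vanishes to fourth order at the origin, and satisfies $\|e\|_{C^4}\le CR^2$. Moreover, $\langle\theta,\nabla V_n(\theta)\rangle>0$ for $\|\theta\|\ge R/2$, and*

$$\mathsf P_{\rm ev}(\pi)\le2\,\mathsf P_{\rm ev}(\pi|_{B(R)})+R .$$

When the separation dominates, we use the shape of $V_0$ near the axis through $\theta_0$. Put $\omega=\min\{a_0,1\}$.

**Lemma 6.** *There are universal $c_*,\tau\in(0,1)$ with the following property. For every $a_0>0$ there is $b\in(0,a_0]$ with $b\le C\omega$ such that, whenever $\|z\|\le\tau\omega$:*

*(i) if $b\le|a|\le4a_0$, then $\nabla^2V_0(a,z)\succeq c_*\omega^2I$;*

*(ii) if $|a|\le b$, then $\partial_a^2V_0(a,z)\le-c_*\omega^2$ or $|\partial_aV_0(a,z)|\ge c_*\omega^3$.*

**Proposition 2.** *There is a universal $c_1>0$ such that $\epsilon+\sqrt\alpha\le c_1\omega^2$ implies $\mathsf P_{\rm ev}(\pi)\le C\beta(1+a_0)^2$.*

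Lemma 5 and Proposition 2 are proved in Section 6.1, and Lemmas 4 and 6 in the appendix.

## 5 Bounds on the RMRW conductance

### 5.1 From isoperimetry to the spectral gap

The reflection makes it enough to consider even functions. The following lemma, proved in the appendix, adapts the argument of [2] to that setting.

**Lemma 7.** *For every data set, the RMRW kernel is positive semidefinite on $L^2(\pi)$, and $T_{\rm rel}\le C\big(1+\beta d\,\mathsf P_{\rm ev}(\pi)^2\big)$.*

### 5.2 Bottlenecks created by contamination

All our lower bounds use one construction. Let $\mathcal U=\operatorname{span}(e_2,\dots,e_{k+1})$, where $2\le k\le d-1$. Let $F$ be the law of a $3$-sub-Gaussian vector $\zeta\in\mathcal U$ with $\mathbb E\zeta\zeta^\top=2I_{\mathcal U}$. Write $\theta=u+w$ with $u\in\mathcal U$ and $w\perp\mathcal U$, and put

$$\hat u=u/\|u\|,\qquad m_4(\hat u)=\mathbb E\langle\hat u,\zeta\rangle^4,\qquad\Delta=\sup_{\|\theta\|^2\le4\gamma}|V_n-V_Q| .$$

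On the event of Lemma 4 we have $\Delta\le C\gamma r_n$, because $V_n-V_Q$ and its gradient vanish at the origin. Define

$$\mathcal G=\{\|u\|^2\ge\gamma/4,\ \|\theta\|^2\le4\gamma\},\qquad\mathcal B_t=\mathcal G^c\cup\{m_4(\hat u)\ge\min m_4+t\}.$$

The next lemma says that a posterior draw nearly minimizes the fourth moment of the contamination. It is proved in Section 6.2.

**Lemma 8.** *Let $t\in(0,1]$. Suppose that $C(a_0^2+\sqrt{d/\beta})\le\gamma\le ct$ and $\Delta\le ct\gamma^3$. Then every minimizer $u_*$ of $m_4$ on the unit sphere of $\mathcal U$ satisfies*

$$\pi(\mathcal B_t)\le(C/t)^k\,e^{-ct\beta\gamma^3}\ \pi\big(\|\hat u-u_*\|\le\tfrac12\big).$$

## 6 Proofs

### 6.1 Proofs of the isoperimetric inequalities

#### 6.1.1 Proof of Lemma 2

Write $x=(a,z)$ and $s=\|x\|^2$. Since $ds\,dz=2a\,da\,dz$, the map $x\mapsto(s,z)$ sends $2a\,d\mu$ to $e^{-W}ds\,dz$. This is a log-concave measure on a convex set of diameter at most $3$. The function $\tilde f(s,z)=f(\sqrt{s-\|z\|^2},z)$ satisfies $\|\nabla\tilde f\|\le3\|\nabla f\|/a$. By (F2), there is $m$ such that $g=|f-m|$ satisfies

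$$\int a\,g\,d\mu\le9\int\|\nabla f\|\,d\mu.\tag{4}$$

It remains to remove the weight $a$. The field $v=a^2x-ae_1$ is tangent to every face of the domain and has $\|v\|\le2$. With $U(x)=W(s,z)$,

$$-\operatorname{div}v=1-(k+3)a^2,\qquad\langle v,\nabla U\rangle=a^2\big(2(s-1)\partial_sW+\langle z,\nabla_zW\rangle\big)\ge-2Ma^2 .$$

Thus (F4) gives $\int g\,d\mu\le(2M+k+3)\int a^2g\,d\mu+2\int\|\nabla f\|\,d\mu$. Since $a^2\le a$, the lemma follows from (4). ∎

#### 6.1.2 Proof of Proposition 1

By symmetry, $\mathsf P_{\rm ev}(\mu)$ is at most the constant $\mathsf P$ of the restriction of $\mu$ to any half ball.

**Part (a).** By (F1) we may take $h=0$. Choose coordinates in which $A=\operatorname{diag}(\lambda_1,A')$, with $\lambda_1$ the largest eigenvalue. Then

$$N\Phi_A=N\Big(\tfrac14s^2-\tfrac12\lambda_1s+\tfrac12z^\top(\lambda_1I-A')z\Big),$$

which is convex in $(s,z)$. Lemma 2 applies with $M=3N$.

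**Part (b).** By part (a), we may assume that $d$ exceeds a large universal constant. Write $x=(a,\rho w)$ with $w\in S^{d-2}$, and put $p=(a,\rho)$. On the half ball $a>0$, the marginal density of $p$ is proportional to

$$\rho^{d-2}\exp\Big(-N\big(\tfrac14s^2-\tfrac\lambda2s+\tfrac\lambda2\rho^2\big)\Big)\,Z(p),\qquad Z(p)=\int e^{-h(a,\rho w)}\,dw .$$

Here $s=a^2+\rho^2$, and $dw$ is the uniform probability measure.

*Step 1: smoothness of the marginal.* Fix a smooth function $\chi$ with values in $[0,1]$ that equals one on $[1/2,2]$ and is supported in $[1/4,4]$. For $p$ in the unit disc and $y\in\mathbb R^{d-1}$, put

$$\phi(p,y)=d^{-1}\chi(\|y\|)\,h\big(a,\rho y/\|y\|\big).$$

On $\{\|y\|\ge1/4\}$, the first four derivatives of $\|y\|$ and of $y/\|y\|$ have norms bounded independently of $d$. Hence the derivatives of $\phi$ up to order four have norm at most $Cc_0$.

Let $H(p)=-d^{-1}\log\mathbb Ee^{-d\phi(p,Y)}$ with $Y\sim\mathcal N(0,I_{d-1}/d)$. By Lemma 3, the derivatives of $H$ of orders one to four are bounded by $Cc_0$. The direction of $Y$ is uniform and independent of $\|Y\|$, and $\|Y\|\in[1/2,2]$ except with probability $2e^{-cd}$. Since $|h|\le c_0d$, for small $c_0$ we obtain

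$$\tfrac12Z\le e^{-dH}\le Z+2e^{-cd+c_0d}\le3Z.\tag{5}$$

*Step 2: convexity of the marginal.* Because $h$ is even, $\phi(-a,\rho,-y)=\phi(a,\rho,y)$. Hence $H$ is even in $a$, and $H_a$, $H_{a\rho}$ and $H_{aaa}$ vanish at $a=0$. As a function of $(t,\rho)$ with $t=a^2$, it has derivatives

$$H_t=\frac{H_a}{2a},\qquad H_{t\rho}=\frac{H_{a\rho}}{2a},\qquad H_{tt}=\frac1{4a^3}\int_0^aa'\,H_{aaa}(a',\rho)\,da' .$$

All three are bounded by $Cc_0$. It follows that $\tilde H(s,\rho)=H(\sqrt{s-\rho^2},\rho)$ has first and second derivatives bounded by $Cc_0$. Therefore

$$W(s,\rho)=N\big(\tfrac14s^2-\tfrac\lambda2s+\tfrac\lambda2\rho^2\big)-(d-2)\log\rho+d\,\tilde H(s,\rho)$$

satisfies $\nabla^2W\succeq(\min\{N/2,d-2\}-Cc_0d)I\succeq0$ when $c_0$ is small. Lemma 2 applies with $M=CN$. By (5) and (F1), the marginal law of $p$ has $\mathsf P\le CN$.

*Step 3: combining the marginal and the conditionals.* This step is an $L^1$ version of [24, Lemma 1]. The sphere $S^{d-2}$ has Ricci curvature $d-3$, and the spherical Hessian of $w\mapsto h(a,\rho w)$ has norm at most $2c_0d$. By (F3), the conditional mean $\bar f(p)=\mathbb E[f\mid p]$ satisfies

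$$\mathbb E|f-\bar f|\le Cd^{-1/2}\,\mathbb E\|\nabla f\| .$$

Moreover,

$$\nabla\bar f=\mathbb E[\nabla_pf\mid p]-\mathbb E[(f-\bar f)\nabla_ph\mid p].$$

Since $\|\nabla_ph\|\le c_0d$, we get $\mathbb E\|\nabla\bar f\|\le C\sqrt d\,\mathbb E\|\nabla f\|$. Applying Step 2 to $\bar f$ and using the triangle inequality proves the claim. ∎

#### 6.1.3 Proof of Lemma 5

Write $\ell(t)=t^2/2-t^4/12+\varrho(t)$. Since $\ell^{(6)}$ is bounded, $|\varrho^{(j)}(t)|\le C|t|^{6-j}$ for $j\le4$. With $m=\langle\theta,\theta_0\rangle$, computing Gaussian moments gives

$$V_0(\theta)=\tfrac14\|\theta\|^4-\tfrac12m^2+\tfrac12\|\theta\|^2m^2+\tfrac1{12}m^4-\mathbb E_{P_0}\varrho(\langle\theta,X\rangle).$$

Consequently, for every $R>0$ with $R\ge a_0$,

$$\big\|R^{-4}V_0(R\,\cdot)-\Phi_{\theta_0\theta_0^\top/R^2}\big\|_{C^4}\le C(1+a_0)^6R^2.\tag{6}$$

The function $D$ is even and $D(0)=0$. By (3), $R^{-4}D(R\,\cdot)$ differs from its quadratic Taylor polynomial by at most $\epsilon\le R^2$ in $C^4$ norm. This proves the expansion. The bounds on $A$ and $N$ follow from the definition of $R$.

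On $\|x\|=1/2$ we have $\langle x,\nabla(\Phi_A+e)\rangle\ge\frac1{16}-\frac1{64}-CR^2\ge\frac1{32}$. Hence $\beta\langle\theta,\nabla V_n\rangle\ge N/32\ge2d$ on $\|\theta\|=R/2$. The remaining claims follow from (2) and Lemma 1 with $\Pi=I$. ∎

#### 6.1.4 Proof of Proposition 2

Let $Y\sim\mathcal N(a_0a,\|\theta\|^2)$. Gaussian integration by parts gives

$$\nabla V_0(\theta)=q(\theta)\,\theta-(\mathbb E\tanh Y)\,\theta_0,\qquad q(\theta):=\mathbb E\tanh^2Y\ge c\min\{1,\|\theta\|^2\}.\tag{7}$$

The lower bound holds because $|Y|\ge\|\theta\|$ with probability at least $0.3$. Throughout the proof, $c_1$ is sufficiently small.

*Step 1: restriction to a ball.* We have $\langle\theta,\nabla V_0\rangle=\|\theta\|^2-\mathbb E[Y\tanh Y]$. For fixed $\|\theta\|$, the variable $|Y|$ is stochastically increasing in $|a|$. So on the sphere $\|\theta\|=2a_0$, this expression is smallest at $2\theta_0$.

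The true parameter minimizes $V_0$, so $\nabla V_0(\theta_0)=0$. By Lemma 6(i), the value at $2\theta_0$ is at least $2c_*\omega^2a_0^2$. On this sphere, therefore,

$$\beta\langle\theta,\nabla V_n\rangle\ge\bar\beta(2c_*\omega^2-4\epsilon)a_0^2\ge2d .$$

By (2) and Lemma 1, we may restrict $\pi$ to $B(4a_0)$.

*Step 2: restriction to a tube.* On this ball, $\|\nabla_zD\|\le4\epsilon(\omega+\|z\|)$. For $a_0\ge1$ this is part of (3), and for $a_0\le1$ it follows from $\|\nabla D\|\le\epsilon\|\theta\|$. If $\|z\|\ge\tau\omega/2$, then (7) gives

$$\beta\langle z,\nabla_zV_n\rangle\ge\bar\beta(c\omega^2-C\epsilon)\|z\|^2\ge8d\|z\|^2/(\tau\omega)^2 .$$

By Lemma 1, we may restrict further to $\mathcal T=B(4a_0)\cap\{\|z\|\le\tau\omega\}$.

*Step 3: the two ends of the tube.* By Lemma 6(i) and (3), $V_n$ is convex on each of the convex sets $\mathcal T_\pm=\mathcal T\cap\{\pm a\ge b\}$. Let $f$ be even. By (F2) and symmetry, there is a single $m$ such that $g=|f-m|$ satisfies

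$$\int_{\mathcal T_+\cup\mathcal T_-}g\,d\pi\le8a_0\int_{\mathcal T}\|\nabla f\|\,d\pi.\tag{8}$$

*Step 4: the middle of the tube.* Fix $z$ with $\|z\|\le\tau\omega$, and put $p(a)=e^{-\beta V_n(a,z)}$. For $|a|\le b$ we have $|\partial_aD|\le C\epsilon\omega$ and $|\partial_a^2D|\le\epsilon$. By Lemma 6(ii), every critical point of $p$ in $[-b,b]$ is a strict local minimum. So for some $a_*\in[-b,b]$, the function $p$ is nonincreasing on $[-b,a_*]$ and nondecreasing on $[a_*,b]$.

For $a\in[a_*,b]$, it follows that

$$g(a)p(a)\le g(b)p(b)+\int_{-b}^b|\partial_ag|\,p .$$

Averaging the fundamental theorem of calculus over $[b,2b]$ gives

$$g(b)p(b)\le\int_b^{2b}\Big[\big(b^{-1}+\beta|\partial_aV_n|\big)g+|\partial_ag|\Big]p .$$

The segment $[b,2b]\times\{z\}$ lies in $\mathcal T_+$, where $|\partial_aV_n|\le C(1+a_0)$ by (3) and (7). The interval $[-b,a_*]$ is treated in the same way using $\mathcal T_-$. Integrating over $a$ and $z$, and using $b\le C$, we obtain

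$$\int_{\mathcal T\cap\{|a|\le b\}}g\,d\pi\le C\beta(1+a_0)\int_{\mathcal T_+\cup\mathcal T_-}g\,d\pi+C\int_{\mathcal T}\|\nabla f\|\,d\pi .$$

Together with (8), this proves the proposition. ∎

### 6.2 Proofs of the mixing and hardness bounds

#### 6.2.1 Proof of Theorem 1

Work on the event of Lemma 4. By the choice of constants in the theorem, $\epsilon$ and $\alpha$ are as small as we wish.

If $\epsilon+\sqrt\alpha\le c_1\omega^2$, then Proposition 2 gives $\mathsf P_{\rm ev}(\pi)\le C\beta(1+a_0)^2$. Otherwise $a_0^2=\omega^2\le C(\epsilon+\sqrt\alpha)$, so Lemma 5 applies with $R^2\le C(\epsilon+\sqrt\alpha)$. We then distinguish two cases, with a small constant $c_2\in(0,1)$.

*Case 1: $\epsilon\le c_2\sqrt\alpha$.* Here $R^2\le C\sqrt\alpha$ and $N\le Cd$, with $C$ independent of $c_2$. The function $h=\beta V_n(R\,\cdot)-N\Phi_{\theta_0\theta_0^\top/R^2}$ satisfies

$$\|h\|_{C^4}\le CN(R^2+\epsilon/R^2)\le Cd(\sqrt\alpha+c_2)\le c_0d .$$

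Proposition 1(b) and Lemma 5 give $\mathsf P_{\rm ev}(\pi)\le C\beta\sqrt d$.

*Case 2: $\epsilon>c_2\sqrt\alpha$.* Here $R^2\le C\epsilon$, so $h=Ne$ satisfies $\|h\|_\infty\le C\beta R^6\le C\beta\epsilon^3$. Proposition 1(a) and Lemma 5 give $\mathsf P_{\rm ev}(\pi)\le C\beta\exp(C\beta\epsilon^3)$. In this case $\epsilon\ge c(a_0^2+\sqrt\alpha)$, which the hypothesis of part (b) excludes.

Parts (a) and (b) now follow from Lemma 7.

For part (c), let $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$ and $\sigma^2=\|\hat\Sigma\|$. Lemma 4 at $\theta=0$ gives $\sigma^2\le C(1+a_0)^2$. Also

$$0\le\frac1n\sum_i\ell(\langle\theta,X_i\rangle)\le\sigma\|\theta\|\le\sigma^2+\|\theta\|^2/4 .$$

Hence the density of $\mathcal N(0,I/\beta)$ with respect to $\pi$ is at most $2^{d/2}e^{\beta\sigma^2}$. The kernel is positive semidefinite, so each step contracts the $L^2(\pi)$ distance to equilibrium by a factor $1-1/T_{\rm rel}$. This proves (c). ∎

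#### 6.2.2 Proof of Lemma 8

The expansion of $\ell$ gives

$$V_Q=(1-\gamma)V_0+\frac\gamma2\big(\|w\|^2-\|u\|^2\big)+\frac\gamma{12}\|u\|^4m_4(\hat u)+O(\gamma\|u\|^6).\tag{9}$$

*Step 1: the mass outside $\mathcal G$.* By (6) and (9), on $\{\|\theta\|^2\le4\gamma\}$ we have

$$V_n=\tfrac14\|\theta\|^4-\tfrac\gamma2\|u\|^2+\tfrac12\big(\gamma\|w\|^2-\langle w,\theta_0\rangle^2\big)+O(\gamma^3).$$

The third term is nonnegative. For small $\gamma$, this has three consequences.

- If $\|u\|^2\le\gamma/4$ and $\|\theta\|^2\le4\gamma$, then $V_n\ge-\gamma^2/8$.
- On $\|\theta\|^2=4\gamma$ we have $V_n\ge\gamma^2$. By (2), $V_n\ge\gamma\|\theta\|^2/4$ outside this sphere.
- On a ball of radius $c\sqrt\gamma$ around $\sqrt\gamma\,e_2$, we have $V_n\le-\gamma^2/5$.

Since $\beta\gamma^2\ge Cd$, comparing volumes gives

$$\pi(\mathcal G^c)\le\frac{(C\gamma/d)^{d/2}e^{\beta\gamma^2/8}+\big(C/(\beta\gamma)\big)^{d/2}}{(c\gamma/d)^{d/2}e^{\beta\gamma^2/5}}\le e^{-c\beta\gamma^2}\le\tfrac12.\tag{10}$$

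*Step 2: the direction of $u$.* The function $V_0$ depends only on $\|\theta\|$ and $\langle\theta,\theta_0\rangle$, so it does not depend on $\hat u$. Condition on a value of $(\|u\|,w)$ in $\mathcal G$. By (9), $\hat u$ has density proportional to $\exp(-\Lambda m_4+E)$, where

$$\Lambda=\frac{\beta\gamma\|u\|^4}{12}\in\Big[\frac{\beta\gamma^3}{192},\ \frac{4\beta\gamma^3}3\Big],\qquad|E|\le C\beta(\gamma^4+\Delta)\le\frac{\Lambda t}8 .$$

The function $m_4$ is bounded and Lipschitz, with universal constants. Hence $m_4\le\min m_4+t/2$ on a cap $\mathcal C$ of radius $ct\le1/2$ around $u_*$. This cap has uniform measure at least $(t/C)^k$. The conditional law therefore satisfies

$$\mathbb P(m_4\ge\min m_4+t)\le(C/t)^ke^{-\Lambda t/4}\,\mathbb P(\mathcal C),\qquad\mathbb P(\mathcal C)\ge(t/C)^ke^{-C\beta\gamma^3}.$$

Integrating the first inequality gives the required bound for $\pi(\mathcal B_t\cap\mathcal G)$. The second inequality and (10) give it for $\pi(\mathcal G^c)$, because $\gamma\le c$. ∎

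#### 6.2.3 Proof of Theorem 2

Apply Lemma 8 with $k=2$ and $t=1$. For $\hat u=(\cos\varphi,\sin\varphi)$, the four-point law has $m_4=8-4\sin^22\varphi$. The minimizers are the four diagonal directions.

Let $S=\{\theta_2\theta_3>0\}$. Each of $S$ and $S^c$ contains the set $\{\|\hat u-u_*\|\le1/2\}$ for some minimizer $u_*$. Hence

$$\pi(\mathcal B_1)\le Ce^{-c\beta\gamma^3}\min\{\pi(S),\pi(S^c)\}.$$

Outside $\mathcal B_1$ we have $|\theta_2|,|\theta_3|\ge\sqrt\gamma/4$ and $\|\theta\|\le2\sqrt\gamma$. The sets $S$ and $\mathcal B_1$ are symmetric. A move between $S\setminus\mathcal B_1$ and $S^c\setminus\mathcal B_1$ therefore requires

$$\sqrt\eta\,\max\{|\xi_2|,|\xi_3|\}\ge\sqrt\gamma/2\qquad\text{and}\qquad\sqrt\eta\,\|\xi\|\le4\sqrt\gamma .$$

The first event has probability at most $4e^{-\gamma/(8\eta)}$. Together the two events imply $\max\{|\xi_2|,|\xi_3|\}\ge\|\xi\|/8$, which has probability at most $Ce^{-cd}$. By reversibility, the stationary flow from $S$ to $S^c$ is at most

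$$2\pi(\mathcal B_1)+Ce^{-c(d+\gamma/\eta)}\min\{\pi(S),\pi(S^c)\}.$$

The spectral gap is at most this flow divided by $\pi(S)\pi(S^c)$, which proves the theorem. ∎

#### 6.2.4 Proof of Theorem 3

Take $\delta=1/n$, so that $r_n\le1/\beta$ for large $\beta$. If $\mathsf g>\mathsf g_*$, then $\bar\gamma=o(\beta^{-\mathsf g_*})$, and Theorem 1 gives polynomial mixing.

Now let $\mathsf g<\mathsf g_*$. Consider a graph on $k$ vertices with adjacency matrix $\Gamma$ and clique number $j_*$. The Motzkin–Straus theorem [23] states that the maximum of $y^\top\Gamma y$ over the probability simplex is $1-1/j_*$. Substituting $y_i=\hat u_i^2$ is the standard way to show that quartic optimization on the sphere is hard [25]. We must realize this quartic as the fourth moment of an admissible contaminating law.

*Step 1: the contaminating law.* Identify $\mathcal U$ with $\mathbb R^k$. Draw a uniformly random pair $i<j$. With a fair random sign, set $J=\pm(e_i-e_j)$ if $\Gamma_{ij}=1$, and $J=\pm(e_i+e_j)$ otherwise. Then $\mathbb EJ=0$ and $\mathbb EJ_i^2=2/k$. For $y$ in the simplex,

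$$\binom k2\,\mathbb E\langle J,y\rangle^2=1-2y^\top\Gamma y+(k-2)\|y\|^2 .$$

Define $\nu\in[0,1]$ by $\nu(4+2/k)\binom k2=3(k-2)$. Let $Z_1,\dots,Z_k$ be independent of each other and of $J$. Each takes the values $\pm\sqrt{3-\nu}$ with probability $1/(6-2\nu)$ apiece, and is zero otherwise. Thus $\mathbb EZ_i^2=1$ and $\mathbb EZ_i^4=3-\nu$.

Put $\zeta_i=\sqrt{2+J_i}\,Z_i$. Then $\mathbb E\zeta\zeta^\top=2I$. The coordinates are bounded by $3$ and carry independent fair signs, so $\zeta$ is $3$-sub-Gaussian by Khintchine's inequality. Conditioning on $J$, with $y_i=\hat u_i^2$, we find

$$m_4(\hat u)=3\,\mathbb E(2+\langle J,y\rangle)^2-\nu(4+2/k)\|y\|^2=12+3\binom k2^{-1}\big(1-2y^\top\Gamma y\big).\tag{11}$$

*Step 2: the reduction.* Take $t=k^{-4}$ and $\beta=k^B$, where the integer $B$ is large and depends only on $\mathsf d,\mathsf s,\mathsf g$. Since $0<\mathsf g<\mathsf g_*$, for large $k$ we have

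$$d\ge k+1,\qquad C\big(a_0^2+\sqrt{d/\beta}\big)\le\gamma\le ct,\qquad r_n\le ct\gamma^2,\qquad\beta\gamma^3\ge k^6 .$$

With probability at least $1-\delta$, Lemma 8 gives $\pi(\mathcal B_t)\le(Ck^4)^ke^{-ck^2}=o(1)$. Outside $\mathcal B_t$, identity (11) shows that

$$y^\top\Gamma y\ge1-\frac1{j_*}-\frac1{12k^2}.$$

There $\|u\|\ge\sqrt\gamma/2$, so rounding $\theta$ changes $y^\top\Gamma y$ by $O(1/\beta)=o(k^{-2})$.

The required bits of the data can be simulated in polynomial time, up to total variation error $o(1)$. To decide whether $j_*\ge j$, where $2\le j\le k$, run the sampler on simulated data. Accept if its output has $u\ne0$ and $y^\top\Gamma y>1-1/(j-1)$.

If $j_*<j$, this test never accepts. If $j_*\ge j$, it accepts with probability at least $9/16-o(1)$, because $1/(j-1)-1/j>k^{-2}$. An efficient sampler would thus place the clique problem in $\mathsf{RP}$. ∎

#### 6.2.5 Proof of Theorem 4

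Take $\delta=1/n$, so that $r_n=O(\sqrt{\log n/n})$.

**Part (b).** By Lemma 4 and a Taylor expansion at the origin,

$$\Delta\le2\gamma\,\|\hat\Sigma-\mathbb E\hat\Sigma\|+C\gamma^2r_n=O_{\mathbb P}(\gamma n^{-1/2})+C\gamma^2r_n=o_{\mathbb P}(\gamma^3).$$

The hypotheses of Lemma 8 thus hold with probability tending to one. The proof of Theorem 2 then applies unchanged.

**Part (a).** Apply Lemma 5. Here $R^4=o(n^{-1/2})$ and $A=(\hat\Sigma-I)/((1-\gamma)R^2)$. With $\kappa=CR^2$, the remainder satisfies $\|\nabla^je(x)\|\le\kappa\|x\|^{4-j}$ for $j\le2$. Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $A$.

*Step 1: $(\lambda_1-\lambda_2)/\kappa\to\infty$ in probability, uniformly in $F$.* Condition on the indices and values of the contaminated observations. With probability tending to one, there are $n'\ge n/2$ clean observations.

The matrix $(n')^{-1/2}\sum_{\rm clean}(X_iX_i^\top-I)$ has a density once $n'\ge d$. By the central limit theorem in total variation [26], it converges in total variation to a nondegenerate Gaussian symmetric matrix $Z$. Since $R^4=o(n^{-1/2})$, it suffices to show that

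$$\sup_{A_0}\ \mathbb P\big(\lambda_1(A_0+Z)-\lambda_2(A_0+Z)\le t\big)\to0\qquad\text{as }t\to0 .$$

Let $\mathcal E$ be the set of symmetric matrices within Frobenius distance $T$ of $A_0$ whose top gap lies in $(0,t]$. For each integer $0\le j\le1/t$, raise the top eigenvalue by $jt$, keeping the eigenvectors and the other eigenvalues fixed. These maps send $\mathcal E$ to disjoint subsets of the ball of radius $T+1$ around $A_0$.

The maps do not decrease volume, because Lebesgue measure has density proportional to $\prod_{i<i'}(\lambda_i-\lambda_{i'})$ in spectral coordinates. Hence $\operatorname{vol}(\mathcal E)\le C(d,T)\,t$. The density of $Z$ is bounded, so letting $t\to0$ and then $T\to\infty$ proves the claim.

*Step 2: the local minimizer is unique up to sign.* Assume that $(\lambda_1-\lambda_2)/\kappa$ is large and $\kappa$ is small. Let $x\neq0$ be a local minimizer of $\Phi_A+e$ on $B(1)$. It is an interior point by Lemma 5.

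Put $s=\|x\|^2$ and $v=x/\|x\|$. The first and second order conditions give

$$\|(sI-A)v\|\le\kappa s,\qquad sI-A\succeq-\kappa sI\ \text{ on }v^\perp .$$

Together these imply $sI-A\succeq-2\kappa sI$ on all of $\mathbb R^d$, and $\lambda_1\ge v^\top Av\ge(1-\kappa)s$. Thus $\lambda_1>0$, $|s-\lambda_1|\le2\kappa s$, and $\|(\lambda_1I-A)v\|\le3\kappa$. The component of $v$ orthogonal to the top eigenvector has norm at most $3\kappa/(\lambda_1-\lambda_2)\le1/4$.

Use the coordinates of Proposition 1(a), and change the sign of $x$ so that $a>0$. Then $(s',z')=(s/\lambda_1,z/\sqrt{\lambda_1})$ lies in the convex set $\{1/2<s'<2,\ \|z'\|<1/2\}$. On this set $a^2\ge\lambda_1/4$, so $e/\lambda_1^2$ has second derivatives in $(s',z')$ bounded by $C\kappa$. The Hessian of $(\Phi_A+e)/\lambda_1^2$ in these variables is therefore at least

$$\min\{1/2,(\lambda_1-\lambda_2)/\lambda_1\}-C\kappa>0 .$$

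So $x$ is unique up to sign. If the origin is a local minimizer, then $\lambda_1\le0$ and there is no other. In either case, the local minimizers are $\pm x_*$ for a single $x_*$ with $\|x_*\|<1/2$.

*Step 3: isoperimetry.* We use a covering argument in the style of [13]. The function $U=N(\Phi_A+e)$ is $3n$-Lipschitz on $B(1)$. Cover $B(1)$ by $m\le(Cn)^d$ open balls of radius $1/n$ with centers $x_i\in B(1)$. Let $O_i$ be the set of points of $B(1)$ within distance $3/n$ of $x_i$.

The connected component of $B(1)\cap\{U<U(x_i)+1\}$ containing $x_i$ contains a local minimizer. Hence there is a chain of distinct sets $O_j$ from $O_i$ to a set containing the $1/n$-ball around $x_*$ or $-x_*$. Consecutive sets overlap in volume at least $c(d)n^{-d}$, and $U\le U(x_i)+C$ on all of them.

An even $f$ has the same Lebesgue mean $f_*$ on the $1/n$-balls around $x_*$ and $-x_*$. Applying (F2) to Lebesgue measure on each set of the chain gives

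$$\int_{O_i}|f-f_*|\,dx\le C(d)\sum_{j\in\text{chain}}\int_{O_j}\|\nabla f\|\,dx .$$

Multiply by $e^{-U(x_i)}$ and sum over $i$. This gives $\mathsf P_{\rm ev}(e^{-U}|_{B(1)})\le C(d)m^2$. Lemmas 5 and 7 complete the proof. ∎

## 7 Discussion

A power posterior can remain easy to sample after contamination has taken control of it. For example, let $d$ be fixed, $\theta_0=0$ and $n$ large, and take $\beta^{-1/2}\ll\gamma\ll\beta^{-1/3}$. By (10), the four-point law moves the mass to distance of order $\sqrt\gamma$ from the origin, far beyond the uncontaminated scale $\beta^{-1/4}$. The RMRW nevertheless mixes in polynomial time.

Several questions remain open. We have not treated $\beta\lesssim d$, where the formula for $\gamma_*$ is already of constant order. We have not determined the breakdown point of the ordinary posterior in growing dimension, where Theorems 1 and 2 leave a gap. The exponent $1/3$ relies on a bounded fourth moment of the contamination, and we expect it to change for heavier tails. Finally, the polynomial factors in Theorem 1 are not optimized.

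## Appendix A: Proofs of auxiliary results

### A.1 Proof of Lemma 1

Put $r=\|\Pi\theta\|$ and $v=\psi(r)\Pi\theta/r$. Here $\psi$ is zero on $[0,R/2]$, one on $[R,\infty)$, and linear in between. Then $\langle v,\theta\rangle\ge0$ and $\operatorname{div}v\le\psi'+d\psi/r$.

By hypothesis, $\beta\langle v,\nabla V_n\rangle-\operatorname{div}v$ is at least $7d/R$ on $\Omega\setminus\Omega'$, and at least $-2/R$ on $\Omega'$. Thus (F4) gives

$$7d\int_{\Omega\setminus\Omega'}g\,d\pi\le2\int_{\Omega'}g\,d\pi+R\int_\Omega\|\nabla g\|\,d\pi .$$

Take $g=|f-m|$, with $m$ optimal for $\pi|_{\Omega'}$. ∎

### A.2 Proof of Lemma 3

We differentiate a synchronous coupling, as in [20]. The norm of a symmetric multilinear form is attained on the diagonal. We may therefore restrict $p$ to a line and treat it as a scalar. Using one Brownian motion for all $p$, solve

$$dY_t=-\big(Y_t+\nabla_y\phi(p,Y_t)\big)dt+\sqrt{2/N}\,dB_t,\qquad Y_0=0 .$$

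The noise is additive, so $Y_t$ is pathwise smooth in $p$. For $j\le3$, its $j$th derivative solves

$$\frac d{dt}Y_t^{(j)}=-(I+\nabla_y^2\phi)\,Y_t^{(j)}+\mathcal R_j,\qquad Y_0^{(j)}=0 .$$

The term $\mathcal R_j$ is a sum of boundedly many derivatives of $\phi$ of order at most $j+1$. Each is evaluated on the unit vector in the $p$ direction and on vectors $Y_t^{(i)}$ with $1\le i<j$. Since $I+\nabla_y^2\phi\succeq I/2$, induction on $j$ gives $\|Y_t^{(j)}\|\le C\kappa$ for all $t$.

It follows that $u_t(p)=\mathbb E(\partial_p\phi)(p,Y_t(p))$ and its first three derivatives are bounded by $C\kappa$. As $t\to\infty$, the law of $Y_t$ converges to the density proportional to $\exp(-N(\|y\|^2/2+\phi))$. Hence $u_t\to H'$ pointwise. The function $H$ is four times continuously differentiable, so the bounds pass to the limit through finite differences. ∎

### A.3 Proof of Lemma 4

We must control $\psi_{\theta,v}(x)=\ell^{(j)}(\langle\theta,x\rangle)\langle v,x\rangle^j$ uniformly over $\theta\in B(4+4a_0)$ and unit vectors $v$. The derivatives of $\ell$ of orders one to five are bounded. Hence $\|\psi_{\theta,v}(X)\|_{L^p}\le Mp^2$ for all $p\ge1$, with $M=C(1+a_0)^4$.

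For independent copies of such a variable, the sample mean deviates from the expectation by at most $CM(\sqrt{t/n}+t^2/n)$, with probability at least $1-2e^{-t}$ [15, Theorem 3.1]. Apply this with $t=CdL$ to every point of a net of mesh $\delta n^{-5}$ in $(\theta,v)$. The union bound has failure probability at most $\delta/2$.

The map $(\theta,v)\mapsto\psi_{\theta,v}(x)$ has Lipschitz constant at most $C(1+\|x\|)^5$. Since $r_n\le1$, the expectation of this constant is at most $Cn^4$. By Markov's inequality, its sample mean is at most $Cn^4/\delta$ with probability at least $1-\delta/2$. The discretization error is thus at most $C/n$, which proves the first claim.

The bounds (3) follow from the moment bounds on $F$ and the identity

$$(1-\gamma)D=\gamma\Big(\tfrac12\|\theta\|^2-\mathbb E_F\,\ell(\langle\theta,X\rangle)\Big)+(V_n-V_Q).\qquad∎$$

### A.4 Proof of Lemma 6

By symmetry we may take $a\ge0$. Write $X=\theta_0+\xi$ with $\xi\sim\mathcal N(0,I)$, and $Y=\langle\theta,X\rangle=a_0a+\|\theta\|G$ with $G$ standard normal. Then

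$$\nabla^2V_0=I-\mathbb E[XX^\top\operatorname{sech}^2Y].$$

Let $\bar a$ be a large universal constant.

*Case $a_0\ge\bar a$.* Take $b=1$, and let $\|z\|\le1$. If $a\ge1$, then $\|\theta\|\le2a$, so $Y\ge a_0/2$ unless $|G|>a_0/4$. By Cauchy–Schwarz,

$$\nabla^2V_0\succeq(1-Ca_0^2e^{-ca_0})I\succeq I/2 .$$

If $a\le1$, then $\|\theta\|\le2$, and there are two possibilities.

- If $a_0a\le1$, restricting the expectation to $\{|G|\le2,\ |\xi_1|\le2\}$ gives $\partial_a^2V_0\le1-ca_0^2\le-1$.
- If $a_0a\ge1$, then $\mathbb E\tanh Y\ge\min_{0\le\sigma\le2}\mathbb E\tanh(1+\sigma G)>0$. By (7), $\partial_aV_0\le1-ca_0\le-1$.

*Case $a_0\le\bar a$.* Put $\Psi(x)=a_0^{-4}V_0(a_0x)$ on $B(5)$. For $a_0=0$, define $\Psi(x)=\frac14\|x\|^4-\frac12x_1^2$. By (6) with $R=5a_0$, the function $\Psi$ converges to this quartic in $C^4$ as $a_0\to0$. Its third derivatives are also bounded uniformly in $d$ and in $a_0\le\bar a$.

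Let $\psi(t)=\Psi(te_1)$. The Hessian of $\Psi$ at $te_1$ is $\operatorname{diag}(\psi''(t),\tilde q(t)I)$, where

$$\psi''(t)=a_0^{-2}\big(1-\mathbb E[X_1^2\operatorname{sech}^2(a_0tX_1)]\big),\qquad\tilde q(t)=a_0^{-2}\,\mathbb E\tanh^2(a_0tX_1).$$

At $a_0=0$ these are $3t^2-1$ and $t^2$. The functions $\psi',\psi'',\tilde q$ do not depend on $d$, and they are jointly continuous in $(a_0,t)\in[0,\bar a]\times[0,4]$.

Now $\psi''$ is strictly increasing, $\psi''(0)=-1$, and $\psi'(0)=\psi'(1)=0$. Hence $\psi'<0$ on $(0,1)$ and $\psi''>0$ on $[1,4]$. By compactness, there are universal $t_0\in(0,1)$ and $c>0$ such that

$$\min\{\psi'',\tilde q\}\ge2c\ \text{ on }[t_0,4],\qquad\max\{-\psi'',|\psi'|\}\ge2c\ \text{ on }[0,t_0].$$

The bound on third derivatives extends these inequalities, with $c$ in place of $2c$, to a tube of universal radius $\tau$ around the axis. Take $b=t_0a_0$ and undo the scaling. ∎

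### A.5 Proof of Lemma 7

Let $P$ be the Metropolis kernel with the same step size and no reflection. The RMRW acts as $P$ on even functions. On odd functions it acts as multiplication by the rejection probability. The Gaussian proposal density and $\min\{\pi(x),\pi(y)\}$ are positive semidefinite kernels, so $P$ and the RMRW are positive semidefinite.

Since $\nabla^2V_n\preceq I$, at least one of the two increments $\pm\sqrt\eta\,\xi$ raises $\beta V_n$ by no more than $\|\xi\|^2/(2d)$. The acceptance probability is therefore at least $\frac12e^{-1/2}>0.3$ at every point. This bounds the gap on odd functions.

If $\pi(y)\le\pi(x)$, any proposed point is at least as likely to be accepted from $y$ as from $x$. The laws $P(x,\cdot)$ and $P(y,\cdot)$ thus have overlap at least $0.3-\|x-y\|/(2\sqrt\eta)$. This is at least $1/4$ when $\|x-y\|\le t:=\sqrt\eta/10$.

For a symmetric set $S$, define

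$$S_1=\{x\in S:P(x,S^c)<\tfrac18\},\qquad S_2=\{x\in S^c:P(x,S)<\tfrac18\},\qquad S_3=(S_1\cup S_2)^c .$$

The sets $S_1$ and $S_2$ are symmetric and at distance at least $t$. Testing with the even function $\min\{1,\operatorname{dist}(\cdot,S_1)/t\}$ gives

$$\pi(S_3)\ge\frac t{\mathsf P_{\rm ev}(\pi)}\min\{\pi(S_1),\pi(S_2)\}.$$

Also $\pi(S_3)\ge\min\{\pi(S),\pi(S^c)\}-\min\{\pi(S_1),\pi(S_2)\}$. By reversibility, the stationary flow out of $S$ is at least $\pi(S_3)/16$. So the chain on $\mathbb R^d/\{\pm1\}$ has conductance at least $c\min\{1,t/\mathsf P_{\rm ev}(\pi)\}$. Its spectral gap is at least a constant times the square of its conductance [17], which proves the lemma. ∎

## References

[1] S. Agrawal, S. Grazzi and G. O. Roberts. On micromodes in Bayesian posterior distributions and their implications for MCMC. arXiv:2602.06931, 2026.

[2] C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 2024.

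[4] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*, 2008.

[5] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.

[6] A. S. Bandeira, Y. Chen and A. Rödder. Mixing of symmetry-aware Markov chains. arXiv:2612.35953, 2026.

[7] A. Ben-Tal and M. Teboulle. Hidden convexity in some nonconvex quadratically constrained quadratic programming. *Math. Program.*, 1996.

[8] X. Cheng, B. Wang, J. Zhang and Y. Zhu. Fast conditional mixing of MCMC algorithms for non-log-concave distributions. arXiv:2306.10506, 2023.

[9] R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu. Singularity, misspecification and the convergence rate of EM. *Ann. Statist.*, 2020.

[10] R. Ge, H. Lee, J. Lu and A. Risteski. Efficient sampling from the Bingham distribution. arXiv:2010.00137, 2020.

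[11] R. Gheissari, C. Grant and T. Yu. Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008, 2026.

[13] R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 1989.

[15] A. K. Kuchibhotla and A. Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Inf. Inference*, 2022.

[16] S. Kumar, P. Sarkar, K. Tian and Y. Zhu. Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319, 2026.

[17] G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.*, 1988.

[19] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 1993.

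[20] L. Mackey and J. Gorham. Multivariate Stein factors for a class of strongly log-concave distributions. *Electron. Commun. Probab.*, 2016.

[21] J. W. Miller and D. B. Dunson. Robust Bayesian inference via coarsening. *J. Amer. Statist. Assoc.*, 2019.

[22] E. Mossel and E. Vigoda. Limitations of Markov chain Monte Carlo algorithms for Bayesian inference of phylogeny. *Ann. Appl. Probab.*, 2006.

[23] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

[24] W. Mou, N. Ho, M. J. Wainwright, P. L. Bartlett and M. I. Jordan. Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153, 2019.

[25] Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

[26] Yu. V. Prokhorov. A local theorem for densities. *Dokl. Akad. Nauk SSSR*, 1952.

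[27] C. Tosh and S. Dasgupta. The relative complexity of maximum likelihood estimation, MAP estimation, and sampling. *COLT*, 2019.

[28] D. B. Woodard and J. S. Rosenthal. Convergence rate of Markov chain methods for genomic motif discovery. *Ann. Statist.*, 2013.

[29] Y. Wu and H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. arXiv:1908.10935, 2019.
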